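\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\hSig}{\widehat{\Sig}}
\newcommand{\hx}{\widehat{\bx}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}

\numberwithin{equation}{section}
\theoremstyle{plain}
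\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf A Short Proof of the Limit Theorem\\ for Risks of Large Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk of a large portfolio is commonly estimated through a factor model. Fan, Liao and Shi (2013) showed that the estimated risk is asymptotically normal, with the same limit whether the factors are observed or estimated by POET, and that their high-confidence level upper bound (H-CLUB) has the nominal coverage. We give one short proof for both cases. Each estimator is determined by a projection of $\mathbb{R}^T$, where $T$ is the sample size, and the distance between the two projections is negligible compared with the standard error of the estimated risk. The proof uses no expansion of estimated factors or loadings, no rotation matrix, no known rate for POET and no central limit theorem for triangular arrays. It allows the asymptotic variance to vanish, and it needs weaker conditions than the original proof. One original condition is printed as a sum of two rates but used as two separate bounds, and we show by example that the literal reading would make the theorem false.
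\end{abstract}

\section{Introduction}

The risk of a portfolio has a systematic part, produced by a few common factors, and an idiosyncratic part, which shrinks under diversification. Both enter the variance $\bw'\Sig\bw$, where $\bw$ is the allocation vector and $\Sig$ is the covariance matrix of $N$ asset returns. When $N$ is large relative to the sample size $T$, one replaces $\Sig$ by a regularized estimator $\hSig$. A confidence interval for the risk then requires the distribution of $\bw'(\hSig-\Sig)\bw$, which aggregates $N^2$ estimation errors.

Fan, Liao and Shi (2013), henceforth FLS, found the limiting distribution. Their main result is Theorem 3.3, for unknown factors, together with its counterpart for observed factors, Theorem 3.2.\footnote{Numbers and quoted conditions refer to the arXiv version of February 2013. FLS Theorem 3.1, on the sample covariance, concerns the scalar series $(\bw'\bR_t)^2$ without a factor model. It is not revisited here.} These theorems state that the error is asymptotically normal and that the H-CLUB covers it with the nominal probability. The proof passes through ten lemmas in two appendices, with a separate expansion for each estimator. It imports the identity of Bai (2003) for the estimated factors, the triangular array theorem of Peligrad (1996), and the rates of Fan, Liao and Mincheva (2011, 2013) for loadings, factors, residuals and thresholded covariances.

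Several of these inputs have since been simplified. Bai and Ng (2020) shortened the theory of principal components using matrix norms and equivalent rotation matrices. Fan, Liu and Wang (2018) and Fan, Wang and Zhong (2018) derived the POET rates from entrywise bounds on eigenvectors. Their entrywise error for the covariance is of order $\sqrt{\log N/T}+N^{-1/2}$, which exceeds the standard error of the risk. Closest to our method, Fan, Jiang and Sun (2019) bounded the angles between the estimated and true factor spaces by a variant of the theorem of Davis and Kahan (1970), and then deduced rates for rotated factors. Projections onto these spaces were compared earlier by Bai (2009). Fan, Han, Liu and Vickers (2015) built an H-CLUB for different, rank-based estimators. We know of no later proof of the FLS theorem itself.

This paper simplifies the proof in three respects. First, both estimators are given by one formula in a $T\times T$ projection matrix. The two projections differ by $O_p(N^{-1/2}+T^{-1})$. This is already below the standard error, so the Cauchy--Schwarz inequality disposes of every term caused by not knowing the factors. Loadings and factors are never analyzed separately.

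Secondly, the systematic part of the estimated risk and the H-CLUB depend on the data through one vector, the fitted return series of the portfolio. A single Euclidean bound on its error serves for both the limiting distribution and the variance estimator.

Finally, the leading term is a linear functional of the $K\times K$ sample covariance of the factors. Only the functional changes with $N$, so the ordinary central limit theorem for a stationary sequence suffices, even when the asymptotic variance tends to zero.

Section 2 writes the estimators in terms of projections. Section 3 states the theorem and compares its conditions with those of FLS. Section 4 concludes. The appendix contains the complete proof, which quotes three general facts on mixing sequences and nothing on factor models.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry and $\lambda_k(\cdot)$ for the $k$th largest eigenvalue. Limits are taken as $T\to\infty$ with $N=N_T\to\infty$, and $\omega=\sqrt{\log N/T}$. The letter $c$ denotes a positive constant, free of $N$ and $T$, whose value may change.

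\section{Estimation of Risks by Projection}

The returns follow the approximate factor model $\bR_t=\bB\bff_t+\bu_t$, $t\le T$, with a fixed number $K$ of factors. Placing the observations in columns gives
$$
\bR=\bB\bF+\bU,\qquad \Sig=\bB\,\cov(\bff_t)\bB'+\Sig_u,
$$
where $\bR$ and $\bU$ are $N\times T$, $\bF$ is $K\times T$ and $\Sig_u=\cov(\bu_t)$.

Given an orthogonal projection $\bPi$ of $\mathbb{R}^T$, define
\begin{equation}\label{est}
\bS_u=T^{-1}\bR(\bI-\bPi)\bR',\qquad \hSig=T^{-1}\bR\bPi\bR'+\hSig_u .
\end{equation}
Here $\hSig_u$ has the same diagonal as $\bS_u$ and off-diagonal entries $s_{ij}(S_{u,ij})$. The thresholding functions are arbitrary, subject to
\begin{equation}\label{thr}
s_{ij}(z)=0\ \text{ if } |z|\le\tau_{ij},\qquad |s_{ij}(z)-z|\le\tau_{ij},\qquad
\tau_{ij}=C\omega^*\sqrt{S_{u,ii}S_{u,jj}},
\end{equation}
for a constant $C>0$. The two estimators of FLS correspond to two choices of $(\bPi,\omega^*)$.

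\subsection{Factor-based estimator}

Let $\bPi_f$ project onto the row space of $\bF$, so that $\bPi_f=\bF'(\bF\bF')^{-1}\bF$ whenever the inverse exists. The least squares loadings satisfy $\widehat\bB\bF=\bR\bPi_f$. Hence $\widehat\bB(\bF\bF'/T)\widehat\bB'=\bR\bPi_f\bR'/T$, and the residual matrix is $\bR(\bI-\bPi_f)$. The estimator $\hSig_f$ for observed factors is therefore (\ref{est}) with $\bPi=\bPi_f$ and $\omega^*=\omega$.

\subsection{POET estimator}

Let $\bPi_P$ project onto the span of the $K$ leading eigenvectors of $\bR'\bR$. By the singular value decomposition, $\bR\bPi_P\bR'/T$ is the sum of the first $K$ terms in the spectral decomposition of the sample covariance $\bR\bR'/T$, and $\bS_u$ is the sum of the others. The POET estimator $\hSig_P$ is therefore (\ref{est}) with $\bPi=\bPi_P$ and $\omega^*=\omega+N^{-1/2}$. This is the least squares form of POET noted by Fan, Liao and Mincheva (2013). The principal components estimators satisfy $\widehat\bF'\widehat\bF/T=\bPi_P$ and $\widehat\bB=\bR\widehat\bF'/T$, so again $\widehat\bB\widehat\bF=\bR\bPi_P$.

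\section{Assessment of the Estimated Risk}

\subsection{H-CLUB}

The systematic returns of the portfolio and their fitted values are the vectors
$$
\bx=\bF'\bB'\bw,\qquad \hx=\bPi\bR'\bw
$$
in $\mathbb{R}^T$. Put $Z_t=x_t^2-Ex_t^2$ and $\widehat Z_t=\widehat x_t^2-\|\hx\|^2/T$, and define
\begin{align*}
\gamma_f(h)&=EZ_tZ_{t+h}, & \sigma_f^2&=\gamma_f(0)+2\sum_{h=1}^\infty\gamma_f(h),\\
\widehat\gamma(h)&=\frac1T\sum_{t=1}^{T-h}\widehat Z_t\widehat Z_{t+h}, & \widehat\sigma^2&=\widehat\gamma(0)+2\sum_{h=1}^L\widehat\gamma(h).
\end{align*}
The H-CLUB is $\widehat U(\tau)=z_{\tau/2}\sqrt{\widehat\sigma^2/T}$, where $z_{\tau/2}$ is the upper $\tau/2$ standard normal quantile. We set it to zero if $\widehat\sigma^2<0$. By Section 2, the two choices of $\bPi$ give exactly the bounds $\widehat U_f(\tau)$ and $\widehat U_P(\tau)$ of FLS.

With $\bar Z=T^{-1}\sum_tZ_t$, definition (\ref{est}) yields the identity
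\begin{equation}\label{dec}
\bw'(\hSig-\Sig)\bw=\bar Z+\frac{\|\hx\|^2-\|\bx\|^2}{T}+\bw'(\hSig_u-\Sig_u)\bw .
\end{equation}
The first term will be of order $\sigma_f/\sqrt T$, and we must show that the other two are smaller.

\subsection{Assumptions}

As in FLS, $\{\bff_t\}$ is a fixed $K$-dimensional process, while the errors and the nonrandom $\bB$ and $\bw$ change with $N$. All constants below are uniform in $N$.

\begin{assum}\label{a:model}
(i) $\{\bff_t,\bu_t\}$ is strictly stationary with mean zero, and $\{\bff_t\}$ is independent of $\{\bu_t\}$.\\
(ii) For positive constants $r_1,r_2,r_3,b_1,b_2,M$, the strong mixing coefficients of $\{\bff_t,\bu_t\}$ satisfy $\alpha(h)\le\exp(-Mh^{r_3})$, and for all $i$, $k$ and $s>0$,
$$P(|u_{it}|>s)\le\exp(-(s/b_1)^{r_1}),\qquad P(|f_{kt}|>s)\le\exp(-(s/b_2)^{r_2}).$$
(iii) The eigenvalues of $\Sig_u$ lie in a fixed interval $[1/c_u,c_u]$, $\cov(\bff_t)$ is positive definite, $\|\bB\|_{\max}=O(1)$ and $\log N=o(T)$.
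\end{assum}

The next condition asks the portfolio to be diversified. Fix $q\in[0,1)$ and measure sparsity by $s_N=\max_i\sum_j|\Sigma_{u,ij}|^q$, with $0^0=0$.

\begin{assum}\label{a:port}
$\|\bw\|_1=O(1)$, $T\sigma_f^2\to\infty$, and
\begin{equation}\label{div}
\bw'\Sig_u\bw=o(\sigma_f^2),\qquad
\bw'\Sig_u\bw=o\big(\sigma_fT^{-q/2}(\log N)^{-(1-q)/2}s_N^{-1}\big).
\end{equation}
\end{assum}

The last condition is needed only when the factors are unknown.

\begin{assum}\label{a:latent}
$\lambda_K(\bB'\bB)\ge N/c$, $\max_{s,t\le T}\var(\bu_s'\bu_t)\le cN$, and $\sigma_f^2N/T\to\infty$.
\end{assum}

\subsection{Limiting distribution with known and unknown factors}

Throughout this subsection Assumptions \ref{a:model} and \ref{a:port} hold, and either $\bPi=\bPi_f$, or $\bPi=\bPi_P$ and Assumption \ref{a:latent} holds as well. The first lemma is all that we need to know about principal components.

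\begin{lem}\label{l:proj}
Under Assumption \ref{a:latent}, $\|\bPi_P-\bPi_f\|=O_p(N^{-1/2}+T^{-1})$. Consequently, for either estimator,
\begin{equation}\label{close}
\|\bPi-\bPi_f\|=o_p(\sigma_f/\sqrt T).
\end{equation}
\end{lem}

From here on the two estimators are treated together. The second lemma controls the two remainders in (\ref{dec}).

\begin{lem}\label{l:rem}
(i) $\|\hx-\bx\|=o_p(\sigma_f)$.\\
(ii) There is a constant $C_0$ such that $\bw'(\hSig_u-\Sig_u)\bw=o_p(\sigma_f/\sqrt T)$ for each $C\ge C_0$.
\end{lem}

Part (i) also gives the accuracy of the variance estimator.

\begin{lem}\label{l:var}
For $1\le L<T$, we have $\widehat\sigma^2-\sigma_f^2=O_p(L^{3/2}T^{-1/2})-2\sum_{h>L}\gamma_f(h)$.
\end{lem}

\begin{thm}[FLS Theorems 3.2 and 3.3]\label{main}
Let $C\ge C_0$. For $\hSig=\hSig_f$ under Assumptions \ref{a:model}--\ref{a:port}, and for $\hSig=\hSig_P$ under Assumptions \ref{a:model}--\ref{a:latent},
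$$
\left[\var\left(\sum_{t=1}^T(\bw'\bB\bff_t)^2\right)\right]^{-1/2}T\,\bw'(\hSig-\Sig)\bw\to^d\mathcal{N}(0,1).
$$
If moreover $L\ge1$ satisfies
\begin{equation}\label{lag}
L^{3/2}T^{-1/2}=o(\sigma_f^2),\qquad \sum_{h>L}\gamma_f(h)=o(\sigma_f^2),
\end{equation}
then for every $\tau\in(0,1)$,
$$
P\left(|\bw'(\hSig-\Sig)\bw|\le\widehat U(\tau)\right)\to1-\tau .
$$
\end{thm}

\subsection{Comparison with the original conditions}

Assumption \ref{a:model} is contained in FLS Assumptions 3.3, 3.4 and 3.5(i). In particular, their sparsity condition forces $\log N=o(T)$, because $s_N$ is bounded away from zero. Assumption \ref{a:latent} is contained in FLS Assumptions 3.7--3.9. The condition $T\sigma_f^2\to\infty$ is part of FLS Assumption 3.9, and for observed factors it follows from their condition on $L$. Three points in the original statements have to be read as they are used in the original proof.

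First, FLS leave $C$ unspecified. The thresholding rates that they quote require it to be large enough, as we do. Remark \ref{anyC} shows that every $C>0$ is admissible when $\sigma_f^2\log N\to\infty$.

Secondly, FLS Lemma 3.2 requires $L\sqrt{(L+\log N)/T}$ and $\sum_{h>L}\gamma_f(h)$ to be $o(\sigma_f^2)$, which implies (\ref{lag}). FLS Lemma 3.3 uses this requirement in its conclusion without repeating it. Some such condition is necessary, since $L=T-1$ gives $\widehat\sigma^2=T^{-1}(\sum_t\widehat Z_t)^2=0$.

Thirdly, FLS Assumption 3.6 is printed as
\begin{equation}\label{printed}
\bw'\Sig_u\bw=o\big(\sigma_f^4+\sigma_fT^{-q/2}(\log N)^{-(1-q)/2}s_N^{-1}\big),
\end{equation}
whereas the proof of FLS Lemma B.7 needs $\bw'\Sig_u\bw$ to be negligible against \emph{each} summand. Since $\sigma_f=O(1)$, that reading implies (\ref{div}). Under the literal reading the theorem is false.

\begin{exm}
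Let $K=1$, let all loadings equal one, and take $N=2T^2$ and $L=\lfloor T^{1/4}\rfloor$. Let $f_t\sim\mathcal{N}(0,1)$ and $\bu_t\sim\mathcal{N}(0,\Sig_u)$ be independent i.i.d.\ sequences, where $\Sig_u$ is block diagonal with $2\times2$ blocks of unit variances and correlation $1/2$. Give weight $1/m$ to each of the first $m$ assets, with $m$ even, $m\to\infty$ and $m=o(\sqrt{\log N})$. For $q=0$ we have $s_N=2$, $\sigma_f^2=2$ and $\bw'\Sig_u\bw=3/(2m)$. Thus (\ref{printed}) and the other conditions of FLS hold.

Use soft thresholding with $C\ge C_0$. Only the second part of (\ref{div}) fails, so the first two terms of (\ref{dec}) are still $O_p(T^{-1/2})$. By Appendix \ref{s:rem}, with probability tending to one, the bounds (\ref{entry}) hold for all $i,j\le m$, with a constant $A\le C/8$. Within this block, the zero entries of $\Sig_u$ are then estimated exactly. Each of the $2m$ nonzero entries has sampling error at most $2A\omega$, and the $m$ off-diagonal ones are also shrunk by $C\omega(1+o_p(1))$. Hence, for both estimators,
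$$
\sqrt T\,\bw'(\hSig_u-\Sig_u)\bw\le(4A-C+o_p(1))\sqrt{\log N}/m\to-\infty
$$
in probability, and the coverage tends to zero. $\square$
\end{exm}

Theorem \ref{main} thus contains the two theorems under the conditions with which FLS prove them. It does not need their growth condition $(\log N)^{2\beta+2}=o(T)$, their Assumption 3.5(ii), the last conditions in their Assumptions 3.8 and 3.9, or $L=o(\sqrt N\sigma_f^2)$.

\section{Conclusions}

The estimators with known and unknown factors have the same limit because they project the returns onto almost the same subspace of $\mathbb{R}^T$. This also explains two conditions of FLS: $\sigma_f^2N/T\to\infty$ and $\sigma_f^2T\to\infty$ together say exactly that $N^{-1/2}+T^{-1}$ is negligible compared with the standard error $\sigma_f/\sqrt T$. What remains is a regression of one series on $K$ factors, an entrywise inequality for thresholding, and a central limit theorem in fixed dimension.

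\appendix

\section{Facts on Mixing Sequences}

\textbf{Davydov's inequality} (Fan and Yao 2003, Proposition 2.5). If $X$ and $Y$ are measurable with respect to two $\sigma$-algebras with mixing coefficient $\alpha$, then $|\cov(X,Y)|\le8\alpha^{1/2}(EX^4EY^4)^{1/4}$.

\medskip\noindent
\textbf{Central limit theorem} (Ibragimov 1962, with the Cram\'er--Wold device). Let $\{\bY_t\}$ be strictly stationary, centered and of fixed dimension, with $E\|\bY_t\|^4<\infty$ and $\sum_h\alpha(h)^{1/2}<\infty$. Then $T^{-1/2}\sum_{t\le T}\bY_t\to^d\mathcal{N}(0,\bGam)$, where $\bGam=\sum_{h\in\mathbb{Z}}E\bY_0\bY_h'$ may be singular.

\medskip\noindent
\textbf{Bernstein's inequality} (Merlev\`ede, Peligrad and Rio 2011, Theorem 1 and Remark 1). Let $\{X_t\}$ be real and centered, with $\alpha(h)\le\exp(-Mh^{r_3})$ and $P(|X_t|>s)\le\exp(1-(s/b)^\rho)$ for all $s>0$, where $0<\rho\le1$. Put $1/\eta=1/\rho+1/r_3$. Then for $T\ge4$ and $y>b$,
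\begin{equation}\label{bern}
P\Big(\Big|\sum_{t\le T}X_t\Big|\ge y\Big)\le T\exp(-y^\eta/c)+2\exp(-y^2/(cT)),
\end{equation}
where $c$ depends only on $M,r_3,b,\rho$. To obtain this form, bound their constant $V$ by Davydov's inequality and replace the inner exponential in their third term by one.

\medskip
We use the following consequences without comment. Since $\|\bB'\bw\|\le\sqrt K\|\bB\|_{\max}\|\bw\|_1=O(1)$, each moment of $x_t$ is bounded, as is each moment of $R_{it}$. Davydov's inequality gives $\sigma_f=O(1)$ and $\bar Z=O_p(T^{-1/2})$. It also gives $\bF\bF'/T\to\cov(\bff_t)$ in probability, so $\|\bF\|=O_p(\sqrt T)$ and $\|(\bF\bF')^{-1}\|=O_p(1/T)$. Finally, $\omega\to0$, and $\omega\le\omega^*\le2\omega$ for large $T$, because Assumption \ref{a:latent} implies $T=o(N)$.

\section{Proofs for Both Estimators}

\subsection{Proof of Lemma \ref{l:proj}}

We use the argument of Davis and Kahan (1970), which is very short when the unperturbed matrix has rank $K$. Write
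$$
\bR'\bR=\bG+\bW,\qquad \bG=\bF'\bB'\bB\bF,\qquad \bW=\bF'\bB'\bU+\bU'\bB\bF+\bU'\bU.
$$
With probability tending to one, $\bG$ has rank $K$ and the same range as $\bPi_f$, and $\lambda_K(\bG)\ge NT/c$. By Weyl's inequality, $\|\bR'\bR(\bI-\bPi_P)\|=\lambda_{K+1}(\bR'\bR)\le\|\bW\|$. Therefore
$$
\lambda_K(\bG)\,\|\bPi_f(\bI-\bPi_P)\|\le\|\bG(\bI-\bPi_P)\|\le2\|\bW\|.
$$
Both projections have rank $K$, so
$$
\|\bPi_P-\bPi_f\|_F^2=2K-2\tr(\bPi_f\bPi_P)=2\|\bPi_f(\bI-\bPi_P)\|_F^2\le2K\|\bPi_f(\bI-\bPi_P)\|^2 .
$$
Thus $\|\bPi_P-\bPi_f\|\le c\|\bW\|/(NT)$. To bound $\bW$, center $\bU'\bU$ as in Bai and Ng (2002), and note that
\begin{gather*}
E\|\bB'\bU\|_F^2=T\,\tr(\bB'\Sig_u\bB)=O(NT),\\
E\|\bU'\bU-E\bU'\bU\|_F^2=\sum_{s,t}\var(\bu_s'\bu_t)=O(NT^2),\\
\|E\bU'\bU\|\le\max_s\sum_t\sum_i|Eu_{is}u_{it}|=O(N),
\end{gather*}
the last by Davydov's inequality. Hence $\|\bW\|=O_p(T\sqrt N+N)$, which gives the rate. The rate is $o(\sigma_f/\sqrt T)$ because $\sigma_f^2N/T\to\infty$ and $T\sigma_f^2\to\infty$. \qed

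\subsection{Proof of Lemma \ref{l:rem}}\label{s:rem}

(i) Since $\bPi_f\bF'=\bF'$,
$$
\hx-\bx=\bPi_f\bU'\bw+(\bPi-\bPi_f)\bR'\bw .
$$
The second term has norm $o_p(\sigma_f)$, by (\ref{close}) and $E\|\bR'\bw\|^2=T\bw'\Sig\bw=O(T)$. For the first, independence and Davydov's inequality give
$$
E\|\bF\bU'\bw\|^2=\sum_{s,t}E(\bff_s'\bff_t)\,E(\bw'\bu_s\bu_t'\bw)
\le\bw'\Sig_u\bw\sum_{s,t}|E\bff_s'\bff_t|\le cT\,\bw'\Sig_u\bw .
$$
So $\|\bPi_f\bU'\bw\|^2\le\|(\bF\bF')^{-1}\|\,\|\bF\bU'\bw\|^2=O_p(\bw'\Sig_u\bw)=o_p(\sigma_f^2)$.

\medskip\noindent
(ii) Let $\bv_i'$ and $\br_i'$ be the $i$th rows of $\bU$ and $\bR$. Since $\bR(\bI-\bPi_f)=\bU(\bI-\bPi_f)$,
\begin{equation}\label{res}
S_{u,ij}=\frac{\bv_i'\bv_j}{T}-\frac{\bv_i'\bPi_f\bv_j}{T}-\frac{\br_i'(\bPi-\bPi_f)\br_j}{T}.
\end{equation}
Call the pair $(i,j)$ \emph{regular} if
$$
|\bv_k'\bv_l/T-\Sigma_{u,kl}|\le A\omega\quad\text{and}\quad\|\bF\bv_k/T\|_{\max}\le A\omega\qquad\text{for all }k,l\in\{i,j\}.
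$$
These are at most $3+2K$ averages of centered products. A product exceeds $s$ in absolute value only if one of its two factors exceeds $\sqrt s$, so (\ref{bern}) applies to all of them with common $b$ and $\rho$. Take $y=A\sqrt{T\log N}$ and fix $A$ large. The two terms in (\ref{bern}) are then $O(T^{-3})$ and $O(N^{-3})$, so each pair is irregular with probability at most $c\min(N,T)^{-3}$.

\emph{Irregular pairs.} If $N\le T$, there are none, except with probability $O(1/N)$. Suppose $N>T$. Once $C\omega^*<1$, both $|S_{u,ij}|$ and $\tau_{ij}$ are at most $\|\br_i\|\|\br_j\|/T$, so $\widehat\Sigma_{u,ij}-\Sigma_{u,ij}$ has a bounded second moment. By the Cauchy--Schwarz inequality, the irregular pairs contribute at most $c\|\bw\|_1^2T^{-3/2}=o(\sigma_f/\sqrt T)$ to $\bw'(\hSig_u-\Sig_u)\bw$ in expected absolute value.

\emph{Regular pairs.} Uniformly over these pairs, the second term in (\ref{res}) is $O_p(\omega^2)$. Also $\|\br_i\|\le c\|\bF\|+\|\bv_i\|=O_p(\sqrt T)$, and likewise for $\br_j$, so the third term is $o_p(T^{-1/2})$ by (\ref{close}). Both terms are thus $o_p(\omega)$. If $(i,j)$ is regular, so are $(i,i)$ and $(j,j)$. Hence, with probability tending to one, every regular pair satisfies
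\begin{equation}\label{entry}
|S_{u,ij}-\Sigma_{u,ij}|\le2A\omega,\qquad \frac{C\omega}{2c_u}\le\tau_{ij}\le4c_uC\omega,
\end{equation}
and $S_{u,ii}>\tau_{ii}$. For $C\ge C_0=8Ac_u$, it follows that $|S_{u,ij}-\Sigma_{u,ij}|\le\tau_{ij}/2$.

We finish with the usual thresholding argument (Bickel and Levina 2008; Rothman, Levina and Zhu 2009). If $|S_{u,ij}|\le\tau_{ij}$, then $\widehat\Sigma_{u,ij}=0$ and $|\Sigma_{u,ij}|\le3\tau_{ij}/2$. Otherwise $|\Sigma_{u,ij}|>\tau_{ij}/2$, and the error is at most $3\tau_{ij}/2$ by (\ref{thr}). In both cases
$$
|\widehat\Sigma_{u,ij}-\Sigma_{u,ij}|\le3\min(|\Sigma_{u,ij}|,\tau_{ij})\le3|\Sigma_{u,ij}|^q(4c_uC\omega)^{1-q}.
$$
Multiply by $|w_iw_j|\le(w_i^2+w_j^2)/2$ and sum. The regular pairs contribute $O(s_N\omega^{1-q}\|\bw\|^2)$. This is $o(\sigma_f/\sqrt T)$ by $\|\bw\|^2\le c_u\bw'\Sig_u\bw$ and the second part of (\ref{div}). \qed

\begin{remark}\label{anyC}
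If $\sigma_f^2\log N\to\infty$, then part (ii), and with it Theorem \ref{main}, holds for every $C>0$. Indeed, $C\ge C_0$ was used only to get $|S_{u,ij}-\Sigma_{u,ij}|\le\tau_{ij}/2$. With probability tending to one, this still holds for all regular pairs with $|\bv_i'\bv_j/T-\Sigma_{u,ij}|\le C\omega/(8c_u)$. By Chebyshev's inequality, a pair violates the latter bound with probability $O(1/\log N)$. By (\ref{entry}), the error at any regular pair is $O(\omega)$. The additional contribution is therefore $O_p(\omega/\log N)=o_p(\sigma_f/\sqrt T)$.
\end{remark}

\subsection{Proof of Lemma \ref{l:var}}

For a sequence $y_1,\dots,y_T$ write $|y|_p=(T^{-1}\sum_t|y_t|^p)^{1/p}$. Lemma \ref{l:rem}(i) gives $\|\hx-\bx\|=O_p(1)$, so $|\hx-\bx|_2=O_p(T^{-1/2})$ and $|\hx-\bx|_6=O_p(1)$. Since $|\bx|_6=O_p(1)$, the norms $|\hx|_6$, $|Z|_3$ and $|\widehat Z|_3$ are all $O_p(1)$.

Let $e_t=\widehat x_t^2-x_t^2$, with average $\bar e$. Then $\widehat Z_t-Z_t=e_t-\bar e-\bar Z$, and H\"older's inequality gives
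$$
|\widehat Z-Z|_{3/2}\le2\,|\hx-\bx|_2\,|\hx+\bx|_6+|\bar Z|=O_p(T^{-1/2}).
$$
Put $\widetilde\gamma(h)=T^{-1}\sum_{t\le T-h}Z_tZ_{t+h}$. By H\"older's inequality again,
$$
\max_{h<T}|\widehat\gamma(h)-\widetilde\gamma(h)|\le|\widehat Z-Z|_{3/2}\,\big(|\widehat Z|_3+|Z|_3\big)=O_p(T^{-1/2}).
$$
Next, $|\cov(Z_0Z_h,Z_kZ_{k+h})|$ is at most $c$ for $0\le k\le h$, and at most $c\,\alpha(k-h)^{1/2}$ for $k>h$. Thus $\widetilde\gamma(h)$ has variance at most $c(h+1)/T$, and its bias is $-h\gamma_f(h)/T$. It follows that $E|\widetilde\gamma(h)-\gamma_f(h)|\le c\sqrt{(h+1)/T}$. Summing the two bounds over $0\le h\le L$ proves the lemma. \qed

\subsection{Proof of Theorem \ref{main}}

Since $\|\bx\|=O_p(\sqrt T)$, Lemma \ref{l:rem} and (\ref{dec}) give
$$
\bw'(\hSig-\Sig)\bw=\bar Z+o_p(\sigma_f/\sqrt T).
$$
Let $\bY_t=\mathrm{vec}(\bff_t\bff_t'-\cov(\bff_t))$, $\bV_T=\sum_{t\le T}\bY_t$ and $\ba=\mathrm{vec}(\bB'\bw\bw'\bB)$. The process $\{\bY_t\}$ does not depend on $T$, so $\bV_T/\sqrt T\to^d\mathcal{N}(0,\bGam)$. We have $T\bar Z=\ba'\bV_T$, $\sigma_f^2=\ba'\bGam\ba$ and $\|\ba\|=O(1)$. By Davydov's inequality,
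\begin{equation}\label{covV}
\cov(\bV_T)=T\bGam-\sum_{h\in\mathbb{Z}}\min(|h|,T)\,E\bY_0\bY_h'=T\bGam+O(1).
\end{equation}
In particular, $\var(\sum_tx_t^2)=T\sigma_f^2+O(1)=T\sigma_f^2(1+o(1))$. For the first assertion it remains to show that $\ba'\bV_T/(\sigma_f\sqrt T)\to^d\mathcal{N}(0,1)$.

Write $\ba=\ba_0+\ba_1$, with $\ba_0$ in the kernel of $\bGam$ and $\ba_1$ in its range. By (\ref{covV}), $\ba_0'\bV_T=O_p(1)=o_p(\sigma_f\sqrt T)$. The vector $\ba_1/\sigma_f$ lies in the fixed compact set $\{\mathbf{g}\in\mathrm{range}(\bGam):\mathbf{g}'\bGam\mathbf{g}=1\}$. Every subsequence therefore has a further subsequence on which $\ba_1/\sigma_f$ converges to a point of this set, and along it $(\ba_1/\sigma_f)'\bV_T/\sqrt T\to^d\mathcal{N}(0,1)$. This proves the first assertion.

Under (\ref{lag}), Lemma \ref{l:var} gives $\widehat\sigma^2/\sigma_f^2\to1$ in probability. By Slutsky's theorem, $\sqrt T\,\bw'(\hSig-\Sig)\bw/\widehat\sigma\to^d\mathcal{N}(0,1)$, which gives the coverage. \qed

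\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
\item Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.
\item Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.
\item Fan, J., Han, F., Liu, H. and Vickers, B. (2015). Robust inference of risks of large portfolios. arXiv:1501.02382.
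\item Fan, J., Jiang, B. and Sun, Q. (2019). Bayesian factor-adjusted sparse regression. arXiv:1903.09741.
\item Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \emph{Ann. Statist.} 39, 3320--3356.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.
\item Fan, J., Liao, Y. and Shi, X. (2013). Risks of large portfolios. arXiv:1302.0926. Published in \emph{J. Econometrics} 186 (2015), 367--387.
\item Fan, J., Liu, H. and Wang, W. (2018). Large covariance estimation through elliptical factor models. \emph{Ann. Statist.} 46, 1383--1414.
\item Fan, J., Wang, W. and Zhong, Y. (2018). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. \emph{J. Mach. Learn. Res.} 18. arXiv:1603.03516.
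\item Fan, J. and Yao, Q. (2003). \emph{Nonlinear Time Series: Nonparametric and Parametric Methods}. Springer.
\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 349--382.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474. Numbering as in arXiv:0902.0582.
\item Peligrad, M. (1996). On the asymptotic normality of sequences of weak dependent random variables. \emph{J. Theoret. Probab.} 9, 703--715.
\item Rothman, A., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{J. Amer. Statist. Assoc.} 104, 177--186.
\end{list}}

\end{document}
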